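# Legendre support functions and strict minimality of order 2 in infinite-dimensional vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order sufficient condition of Jiménez and Novo for a strict local minimum of order 2 requires a finite-dimensional decision space. We extend it to reflexive spaces, with an arbitrary feasible set and a nonsmooth objective, by requiring the second order term of each support function to be a Legendre form. Our main result is a converse. For an unconstrained, twice Fréchet differentiable objective on a Hilbert space and any closed convex ordering cone, the condition is also necessary if the image space is reflexive and contains no isomorphic copy of $\ell_2$. In that case we compute the best growth constant and show that finitely many linear scalarizations detect the minimum. This class of image spaces is optimal, since every other Banach space carries a counterexample of degree two. The characterization extends to regular equality constraints, and to locally conical inequality constraints that satisfy an error bound and take values in a space of the same class.

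*Keywords:* Vector optimization; Strict local minimum; Support function; Legendre form; Essential spectrum; Strictly singular operator

## 1. Introduction

Quadratic growth at a solution underlies many stability theorems, discretization estimates and convergence rates. In control and variational problems the decision variable ranges over an infinite-dimensional space, so it matters which multiplier rules detect this growth in such spaces.

Jiménez and Novo [15, Theorem 5.1], developing the support functions of Hestenes [12], proved that a point is a strict local minimum of order 2 of $f:X\to Y$ on an arbitrary set if each nonzero critical direction has a suitable support function with positive second derivative in that direction. Their theorem needs $\dim X<\infty$ and is false otherwise [4]. For later finite-dimensional developments see Ginchev, Guerraggio and Rocca [9] and Benko et al. [3].

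In infinite dimension there are two main approaches. The first replaces positivity in each direction by uniform or asymptotic conditions, as in Levitin, Milyutin and Osmolovskii [16], Maurer and Zowe [19] and Ioffe [13]. Gfrerer [8] obtains characterizations of this kind for vector problems by means of a signed distance function. The second keeps the pointwise condition and assumes a Legendre property [6,11]. Bonnans, de la Vega and Dupuis [5] use direction-dependent multipliers with Legendre Hessians in a sufficient condition for optimal control. Christof and Wachsmuth [7] obtain no-gap conditions for scalar problems under semicontinuity and nondegeneracy assumptions of Legendre type.

Closest to our converse are results for finitely many scalar constraints. There Milyutin [20] and Arutyunov [1] showed that multipliers whose Hessians have finite index are enough in the necessary conditions. See Arutyunov and Zhukovskiy [2] for a reduction of the multiplier set in the sufficient conditions.

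We first extend [15, Theorem 5.1] to reflexive spaces by adapting the classical Legendre argument (Theorem 3.3). We then ask when the Legendre property is a *consequence* of strict minimality. For smooth unconstrained problems on Hilbert spaces the answer is complete:

> The pointwise rule with Legendre multipliers characterizes strict minimality of order 2, for all such problems with values in a Banach space $Y$ and all closed convex ordering cones, if and only if $Y$ is reflexive and has no subspace isomorphic to $\ell_2$.

This is the content of Theorems 5.2 and 6.1. For example, the rule is exact for $Y=\ell_p$ with $1<p<\infty$, $p\neq2$, and it is not exact for $\ell_1$, $\ell_2$ or $c_0$. To our knowledge, neither the converse for infinite-dimensional $Y$ nor this classification was known.

Theorem 5.1 gives the exact growth constant. Proposition 5.4 shows that the Hilbert structure of $X$ is no restriction when $\dim Y<\infty$, and Theorem 5.5 treats constraints. We do not claim a converse for vector problems with arbitrary feasible sets or nonsmooth objectives.

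## 2. Notations and preliminaries

All spaces are real. The space $X$ is Banach, and $Y$ is normed (complete from Section 4 on). The order of $Y$ is given by a closed convex cone $D$, which need not be pointed or have interior points. We put $D^+=\{\lambda\in Y^*:\lambda d\ge0\ \forall d\in D\}$ and denote weak convergence by $\rightharpoonup$.

The function $\Delta(y)=\operatorname{dist}(y,-D)$ is sublinear and 1-Lipschitz, and it vanishes exactly on $-D$. Moreover,
$$\lambda y\le\|\lambda\|\Delta(y),\qquad \lambda\in D^+,\ y\in Y.\tag{2.1}$$

**Definition 2.1.** Let $f:X\to Y$ and $x_0\in M\subset X$. The growth constant at $x_0$ is
$$\gamma(f,M)=\liminf_{x\to x_0,\ x\in M\setminus\{x_0\}}\frac{2\Delta(f(x)-f(x_0))}{\|x-x_0\|^2}\in[0,\infty].$$
We write $x_0\in\operatorname{strl}(2,f,M)$, and call $x_0$ a strict local minimum of order 2, if $\gamma(f,M)>0$.

This is a restatement of [15, Definition 2.5] for $m=2$.

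We use the separation theorem in the following form. If $\Gamma\subset Y$ is nonempty and convex and $\delta=\operatorname{dist}(0,\Gamma)>0$, then some $\lambda\in Y^*$ of norm one satisfies $\lambda\ge\delta$ on $\Gamma$.

**Definition 2.2** (see [6, Section 3.3.2]). A function $q:X\to\mathbb R$ with $q(tu)=t^2q(u)$ for $t\ge0$ is a *Legendre form* if it is sequentially weakly lower semicontinuous and
$$u_k\rightharpoonup u,\quad q(u_k)\to q(u)\quad\Longrightarrow\quad u_k\to u.$$

We do not require $q$ to be quadratic. In finite dimension every continuous function with this homogeneity is a Legendre form.

**Lemma 2.3.** *Let $q$ be a Legendre form. If $\|u_k\|=1$, $u_k\rightharpoonup v$ and $\limsup q(u_k)\le0$, then $v\ne0$ and $q(v)\le0$.*

**Proof.** Semicontinuity gives $q(v)\le\liminf q(u_k)\le0$. If $v=0$, then $q(u_k)\to0=q(0)$. Hence $u_k\to0$, which is impossible. □

Let $\mathcal N$ be the family of closed subspaces of finite codimension in $X$. For a continuous quadratic form $q$ on an infinite-dimensional Hilbert space, put
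$$\sigma(q)=\sup_{N\in\mathcal N}\ \inf_{u\in N,\ \|u\|=1}q(u),\qquad \widehat q(v)=q(v)+(1-\|v\|^2)\sigma(q).$$
The number $\sigma(q)$ is the bottom of the essential spectrum of the self-adjoint operator associated with $q$. It is a concave function of $q$, because $\mathcal N$ is closed under finite intersections. Note that $\widehat q=q$ on the unit sphere. The next lemma is essentially classical [6,11].

**Lemma 2.4.** *Let $q$ be a continuous quadratic form on an infinite-dimensional Hilbert space.*

(i) *The function $\widehat q$ is weakly lower semicontinuous on bounded sets.*

(ii) *The form $q$ is a Legendre form if and only if $\sigma(q)>0$.*

**Proof.** (i) Put $r=q-\sigma(q)\|\cdot\|^2$, so that $\widehat q=r+\sigma(q)$. Let $(a_\alpha)$ be a bounded weakly null net. Given $\varepsilon>0$, choose $N\in\mathcal N$ with $r\ge-\varepsilon\|\cdot\|^2$ on $N$. The component of $a_\alpha$ in the finite-dimensional space $N^\perp$ tends to zero in norm. Thus $\liminf r(a_\alpha)\ge-\varepsilon\sup\|a_\alpha\|^2$, and so $\liminf r(a_\alpha)\ge0$.

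For fixed $v$, the expression $r(v+a)-r(v)-r(a)$ is linear and continuous in $a$. Therefore $\liminf r(v+a_\alpha)\ge r(v)$.

(ii) If $\sigma(q)>0$, then $q=r+\sigma(q)\|\cdot\|^2$ is sequentially weakly lower semicontinuous. Moreover, $u_k\rightharpoonup u$ and $q(u_k)\to q(u)$ give $\limsup\|u_k\|\le\|u\|$, whence $u_k\to u$.

If $\sigma(q)\le0$, we can choose inductively an orthonormal sequence with $q(u_k)\le1/k$. By Lemma 2.3, $q$ is not a Legendre form. □

A bounded operator is *strictly singular* if it is bounded below on no infinite-dimensional subspace. Compact operators have this property. So does every operator from a Hilbert space into a Banach space with no subspace isomorphic to $\ell_2$.

Strict singularity is preserved by sums and by composition with bounded operators [18, Section 2.c]. Hence, if $T_1,\dots,T_r$ are strictly singular, so is $u\mapsto(T_1u,\dots,T_ru)$.

## 3. Legendre support functions

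In this section $f:X\to Y$ and $M\ni x_0$ are arbitrary. For a sequence $x_k\to x_0$ with $x_k\neq x_0$, we always write
$$t_k=\|x_k-x_0\|,\qquad u_k=(x_k-x_0)/t_k.$$

**Definition 3.1.** The set $V(f,M)$ of *weak critical directions* consists of the vectors $v$ for which there is a sequence $x_k\to x_0$ in $M\setminus\{x_0\}$ with
$$u_k\rightharpoonup v,\qquad \Delta(f(x_k)-f(x_0))=o(t_k).$$

In infinite dimension this set may contain $0$.

**Definition 3.2.** Let $\lambda\in D^+$ and $F:X\to\mathbb R$, and let $q$ be a Legendre form. The pair $(\lambda,F)$ is a *Legendre support* for $f$ at $x_0$ on $M$, with form $q$, if:

1. $F(x)\le\lambda f(x)$ for all $x\in M$ near $x_0$;
2. $F(x_0)=\lambda f(x_0)$;
3. $F(x)\ge F(x_0)+\frac12q(x-x_0)+o(\|x-x_0\|^2)$ as $x\to x_0$ in $M$.

**Theorem 3.3.** *Let $X$ be reflexive. Suppose that for every $v\in V(f,M)$ there is a Legendre support whose form satisfies $q(v)>0$ in case $v\ne0$. Then $x_0\in\operatorname{strl}(2,f,M)$.*

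**Proof.** Otherwise there is a sequence $x_k\to x_0$ in $M\setminus\{x_0\}$ with $\Delta(f(x_k)-f(x_0))=o(t_k^2)$. Passing to a subsequence, we have $u_k\rightharpoonup v\in V(f,M)$. For the support associated with $v$, (2.1) gives
$$\tfrac12t_k^2q(u_k)+o(t_k^2)\le F(x_k)-F(x_0)\le\lambda(f(x_k)-f(x_0))\le o(t_k^2).$$
Thus $\limsup q(u_k)\le0$. By Lemma 2.3, $v\neq0$ and $q(v)\le0$, contrary to the hypothesis. □

**Remark 3.4.** Theorem 3.3 contains [15, Theorem 5.1]. In that theorem $\dim X<\infty$ and $f$ is directionally differentiable in the Hadamard sense. Hence each $v\in V(f,M)$ is a unit vector of the contingent cone $T(M,x_0)$ with $df(x_0,v)\in-D$.

For such a $v$, the hypothesis of [15] supplies a pair satisfying (1) and (2), with $F$ twice directionally differentiable, $d^2F(x_0,v)>0$, and $dF(x_0,x-x_0)\ge0$ for $x\in M$ near $x_0$. The function $q=d^2F(x_0,\cdot)$ is continuous [15, Proposition 2.3], so it is a Legendre form. Compactness of the unit sphere gives
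$$F(x_0+u)=F(x_0)+dF(x_0,u)+\tfrac12q(u)+o(\|u\|^2),$$
and (3) follows.

The Legendre property and the positivity at $v$ must hold for the same support.

**Example 3.5.** Let $X=\mathbb R\times\ell_2$, $D=\mathbb R^2_+$, $x_0=0$, and
$$f_1(s,a)=\|a\|^2-s^2-s^4,\qquad f_2(s,a)=s^2-\|a\|^2+\sum_k\frac{a_k^2}{k}-s^4.$$
Here $\nabla f(0)=0$, and the Hessian of $f_1$ is a Legendre form. The Hessian of $f_1+f_2$ is positive at $(s,a)$ if $a\ne0$, and that of $f_2$ is positive at $(s,0)$ if $s\neq0$.

Nevertheless, $0$ is not even a local minimum. If $(e_k)$ denotes the unit vector basis, both objectives are negative at $(t,te_k)$ whenever $k>t^{-2}$.

## 4. The essential range of a quadratic mapping

In this section $X$ is an infinite-dimensional Hilbert space. Let $B:X\times X\to Y$ be continuous, bilinear and symmetric, and put $Q(u)=B(u,u)$. We consider two hypotheses:

- **(H1)** $Q$ maps the unit ball into a weakly compact set.
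- **(H2)** $B(u,\cdot)$ is strictly singular for every $u\in X$.

For $N\in\mathcal N$, let $E_N$ be the weak closure of $\{Q(u):u\in N,\ \|u\|=1\}$. The *essential range* of $Q$ is
$$E=\bigcap_{N\in\mathcal N}E_N.\tag{4.1}$$

For $Y=\mathbb R^p$ this is the real joint essential numerical range. The convexity of such ranges is well known (see [17]), and the next proof follows the usual argument.

**Lemma 4.1.** *Under (H1), the set $E$ is nonempty, weakly compact and convex, and*
$$\sigma(\lambda Q)=\min_{y\in E}\lambda y,\qquad\lambda\in Y^*.$$

**Proof.** The sets $E_N$ are nonempty, weakly compact and directed downward. Hence $E$ is nonempty and weakly compact. We have
$$\sigma(\lambda Q)=\sup_N\min_{E_N}\lambda\le\min_E\lambda.$$
The sets $\{y\in E_N:\lambda y\le\sigma(\lambda Q)\}$ are also nonempty, weakly compact and directed downward. A common point gives the reverse inequality.

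To prove convexity, fix $y_1,y_2\in E$, $\tau\in[0,1]$, $N\in\mathcal N$, a finite set $\Phi\subset Y^*$ and $\delta>0$. Choose a unit vector $b_1\in N$ with $|\varphi(Q(b_1)-y_1)|<\delta$ for all $\varphi\in\Phi$. The subspace
$$\{u\in N:u\perp b_1,\ \varphi B(b_1,u)=0\ \forall\varphi\in\Phi\}$$
belongs to $\mathcal N$. It therefore contains a unit vector $b_2$ with $|\varphi(Q(b_2)-y_2)|<\delta$ for all $\varphi\in\Phi$.

The vector $b=\sqrt\tau\,b_1+\sqrt{1-\tau}\,b_2\in N$ has norm one, and
$$|\varphi(Q(b)-\tau y_1-(1-\tau)y_2)|<\delta,\qquad\varphi\in\Phi.$$
Thus $\tau y_1+(1-\tau)y_2\in E$. □

The set $E$ is defined by weak approximation, which is what multipliers detect. Strict minimality, however, is measured in the norm of $Y$. The next proposition connects the two and is the key to the converse.

**Proposition 4.2.** *Assume (H1) and (H2). Let $y\in E$, $N\in\mathcal N$ and $\varepsilon>0$, and let $T_1,\dots,T_r:X\to Y$ be strictly singular. Then there is a unit vector $u\in N$ such that*
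$$\|Q(u)-y\|<\varepsilon,\qquad\|T_iu\|<\varepsilon\quad(i=1,\dots,r).$$

**Proof.** *Step 1.* We show that, for every finite $\Phi\subset Y^*$ and $\delta>0$, there is a unit vector $b\in N$ with
$$|\varphi(Q(b)-y)|<\delta\quad(\varphi\in\Phi),\qquad\|T_ib\|<\delta\quad(i\le r).$$
As in Lemma 4.1, choose inductively an orthonormal sequence $(a_j)$ in $N$ such that
$$|\varphi(Q(a_j)-y)|<\delta,\qquad\varphi B(a_l,a_j)=0\qquad(l<j,\ \varphi\in\Phi).$$
Every unit vector $b=\sum c_ja_j$ in its linear span satisfies $\varphi Q(b)=\sum c_j^2\varphi Q(a_j)$, and hence the first requirement. The span has infinite dimension and $(T_1,\dots,T_r)$ is strictly singular, so one of these vectors also satisfies the second.

*Step 2.* Put $\delta_j=4^{-j}\varepsilon$. We construct an orthonormal sequence $(b_j)$ in $N$ and finite subsets $\emptyset=\Phi_0\subset\Phi_1\subset\cdots$ of the unit ball of $Y^*$. Write $z_j=Q(b_j)-y$.

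At stage $j$, apply Step 1 in $N\cap\{b_1,\dots,b_{j-1}\}^\perp$, adding the operators $B(b_l,\cdot)$, $l<j$, to the list $T_1,\dots,T_r$. This is allowed by (H2). We obtain $b_j$ with
$$|\varphi z_j|<\delta_j\ \ (\varphi\in\Phi_{j-1}),\qquad\|T_ib_j\|<\delta_j\ \ (i\le r),\qquad\|B(b_l,b_j)\|<\delta_j\ \ (l<j).\tag{4.2}$$
Then choose $\Phi_j\supset\Phi_{j-1}$ so that $\max_{\varphi\in\Phi_j}|\varphi z|\ge\|z\|/2$ on the finite-dimensional span of $z_1,\dots,z_j$. This device comes from Whitley's proof of the Eberlein–Šmulian theorem [21].

By (H1), the sequence $(z_j)$ has a weak cluster point $z$. It lies in the closed linear span of the $z_j$, so
$$\sup\Big\{|\varphi z|:\varphi\in\bigcup_j\Phi_j\Big\}\ge\|z\|/2.$$
By (4.2), the left side is zero. Hence $z=0$.

*Step 3.* The weak and norm closures of a convex set coincide. Thus there is a finite convex combination with $\|\sum\theta_jz_j\|<\varepsilon/2$. The vector $u=\sum\sqrt{\theta_j}\,b_j\in N$ has norm one, and
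$$Q(u)-y=\sum_j\theta_jz_j+2\sum_{l<j}\sqrt{\theta_l\theta_j}\,B(b_l,b_j).$$
By (4.2), the last term has norm at most $2\sum_j(j-1)\delta_j=2\varepsilon/9$. Also $\|T_iu\|\le\sum_j\delta_j=\varepsilon/3$. □

## 5. Second order necessary and sufficient conditions

We begin with $M=X$. Suppose that
$$f(x_0+u)=f(x_0)+Au+\tfrac12Q(u)+o(\|u\|^2),\tag{5.1}$$
where $A$ is bounded and linear and $Q(u)=B(u,u)$ with $B$ continuous, bilinear and symmetric. This holds if $f$ is twice Fréchet differentiable at $x_0$. The critical cone and the cone of multipliers are
$$C=\{v\in X:Av\in-D\},\qquad\Lambda=\{\lambda\in D^+:\lambda A=0\}.$$

We have $V(f,X)\subset C$. Indeed, a sequence as in Definition 3.1 satisfies $\Delta(Au_k)\to0$, and the continuous convex function $\Delta\circ A$ is weakly lower semicontinuous.

We say that **(H)** holds if (H1) and (H2) hold and $A$ is strictly singular. On a Hilbert space, *(H) holds for every $f$ satisfying (5.1) whenever $Y$ is reflexive and has no subspace isomorphic to $\ell_2$.*

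**Theorem 5.1.** *Let $X$ be an infinite-dimensional Hilbert space and let $f$ satisfy (5.1). Then*
$$\gamma(f,X)\ \ge\ \inf_{v\in C,\ \|v\|\le1}\ \ \sup_{\lambda\in\Lambda,\ \|\lambda\|\le1}\Big[\lambda Q(v)+(1-\|v\|^2)\,\sigma(\lambda Q)\Big].\tag{5.2}$$
*If (H) holds, then (5.2) is an equality.*

**Proof.** Write $\gamma=\gamma(f,X)$, and let $\beta(v)\ge0$ be the supremum in (5.2).

To prove the inequality we may assume $\gamma<\infty$. Take a sequence $(x_k)$ realizing the lower limit in Definition 2.1, with $u_k\rightharpoonup v$. Then $v\in V(f,X)\subset C$ and $\|v\|\le1$. For $\lambda\in\Lambda$ with $\|\lambda\|\le1$, (2.1) and (5.1) give $\limsup\lambda Q(u_k)\le\gamma$. By Lemma 2.4(i), $\widehat{\lambda Q}(v)\le\gamma$. Hence $\beta(v)\le\gamma$.

Now assume (H). Fix $v\in C$ with $\|v\|\le1$, and put $s=1-\|v\|^2$. We must show that $\gamma\le\beta(v)$. By Lemma 4.1, the set
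$$\Gamma=Q(v)+sE+AX+D$$
is nonempty and convex.

We claim that $\delta=\operatorname{dist}(0,\Gamma)\le\beta(v)$. This is clear if $\delta=0$. Otherwise, take $\lambda$ of norm one with $\lambda\ge\delta$ on $\Gamma$. Since $\Gamma+AX+D=\Gamma$, we have $\lambda\in\Lambda$. Lemma 4.1 now gives $\lambda Q(v)+s\,\sigma(\lambda Q)\ge\delta$, which proves the claim.

Given $\varepsilon>0$, we can therefore fix $y\in E$ and $w\in X$ such that
$$\Delta(Q(v)+sy+Aw)<\beta(v)+\varepsilon.\tag{5.3}$$
By Proposition 4.2 there are unit vectors $b_k\perp v$ with
$$\|Q(b_k)-y\|<k^{-2},\qquad\|Ab_k\|<k^{-2},\qquad\|B(v,b_k)\|<k^{-2}.$$
The vectors $v_k=v+\sqrt s\,b_k$ have norm one. They satisfy $Q(v_k)\to Q(v)+sy$ and $\|Av_k-Av\|<k^{-2}$. Set
$$x_k=x_0+\frac{v_k}{k}+\frac{w}{2k^2}.$$
Then $k\|x_k-x_0\|\to1$, and (5.1) yields
$$f(x_k)-f(x_0)=\frac{Av}{k}+\frac{Q(v)+sy+Aw}{2k^2}+o(k^{-2}).$$
Since $\Delta$ is sublinear and $\Delta(Av)=0$, (5.3) gives $\gamma\le\beta(v)+\varepsilon$. □

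The next theorem is our main characterization.

**Theorem 5.2.** *Let $X$ be a Hilbert space and let $f$ satisfy (5.1). Consider the following statements.*

(a) *$x_0\in\operatorname{strl}(2,f,X)$.*

(b) *For every $v\in C$, including $v=0$, there is $\lambda\in\Lambda$ such that $\lambda Q$ is a Legendre form and, if $v\ne0$, $\lambda Q(v)>0$.*

(c) *The hypothesis of Theorem 3.3 holds with $M=X$.*

(d) *There are finitely many $\lambda_1,\dots,\lambda_r\in D^+$ such that $x_0$ is a strict local minimum of order 2 of $(\lambda_1f,\dots,\lambda_rf)$ on $X$, for the cone $\mathbb R^r_+$.*

*Then* (d) ⇔ (b) ⇒ (c) ⇒ (a). *If (H) holds, all four statements are equivalent. In particular, they are equivalent if $Y$ is reflexive and has no subspace isomorphic to $\ell_2$.*

**Proof.** Suppose first that $\dim X=\infty$.

(b) ⇒ (c) ⇒ (a). For $\lambda$ as in (b), the pair $(\lambda,\lambda f)$ is a Legendre support with form $\lambda Q$. Now use $V(f,X)\subset C$ and Theorem 3.3.

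(a) ⇒ (b) under (H). By Theorem 5.1, for each $v\in C$ with $\|v\|\le1$ there is $\lambda\in\Lambda$ with $\widehat{\lambda Q}(v)>0$. For $v=0$, Lemma 2.4(ii) gives the assertion.

For the other directions we may assume $\|v\|=1$. The set
$$P=\{(a,b)\in\mathbb R^2:a\le\lambda Q(v),\ b\le\sigma(\lambda Q)\text{ for some }\lambda\in\Lambda\}$$
is nonempty, and it is convex because $\sigma$ is concave. If it missed the open positive quadrant, separation would give $\tau\in[0,1]$ with $\tau a+(1-\tau)b\le0$ on $P$. This would mean that $\widehat{\lambda Q}(\sqrt\tau\,v)\le0$ for all $\lambda\in\Lambda$, a contradiction. Hence a single $\lambda\in\Lambda$ satisfies both $\lambda Q(v)>0$ and $\sigma(\lambda Q)>0$.

(b) ⇒ (d). To each $v$ in the closed unit ball $U$ we attach $\lambda_v\in D^+$ and a set $U_v\ni v$ as follows.

- If $v\notin C$, choose $\lambda_v$ with $\lambda_vAv>0$, and put $U_v=\{u\in U:\lambda_vAu>0\}$.
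- If $v\in C$, take $\lambda_v$ from (b), and put $U_v=\{u\in U:\widehat{\lambda_vQ}(u)>0\}$.

By Lemma 2.4 these sets form a relatively weakly open cover of $U$. Take a finite subcover, with multipliers $\lambda_1,\dots,\lambda_r$.

If (d) failed for these multipliers, there would be a sequence $x_k\to x_0$ with
$$\max_i\lambda_i(f(x_k)-f(x_0))\le o(t_k^2),\qquad u_k\rightharpoonup u\in U.$$
Choose $i$ such that $u$ lies in the $i$th set of the subcover. If this set is of the first kind, then $\lambda_iAu_k\to\lambda_iAu>0$. If it is of the second kind, then $\lambda_iA=0$ and $\liminf\lambda_iQ(u_k)>0$. Either case contradicts (5.1).

(d) ⇒ (b). The mapping $(\lambda_1f,\dots,\lambda_rf)$ has values in $\mathbb R^r$, so it satisfies (H). Every $v\in C$ is critical for it. Applying the implication (a) ⇒ (b) to this mapping gives a multiplier $\theta\in\mathbb R^r_+$ for $v$. Then $\lambda=\sum\theta_i\lambda_i$ has the required properties.

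Finally, let $\dim X<\infty$. All quadratic forms are then Legendre forms, so $\lambda=0$ serves for $v=0$. For $\|v\|=1$, the proof of $\gamma\le\beta(v)$ in Theorem 5.1 uses neither $E$ nor the $b_k$, and it gives (a) ⇒ (b). The other arguments apply with the unit sphere in place of $U$ and $\lambda Q$ in place of $\widehat{\lambda Q}$. □

For finite-dimensional $Y$ and polyhedral $D$, the implication (a) ⇒ (b) is close to the finite index results of [1,20]. In that case the operators $A$ and $B(u,\cdot)$ vanish on subspaces of finite codimension. In Theorem 5.2 they may be injective.

Hypothesis (H) concerns the individual problem, and it can also hold when $Y$ contains $\ell_2$.

**Example 5.3.** Let $X=L^2(0,1)$, let $Y$ be any reflexive space, and let $A$ be compact. Suppose that
$$B(u,w)=\int_0^1u(s)w(s)\kappa(s)\,ds,$$
where $\kappa:(0,1)\to Y$ is bounded and strongly measurable. Approximating $u\kappa$ by simple functions in $L^2((0,1);Y)$ shows that $B(u,\cdot)$ is compact. Thus (H) holds.

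Here $\sigma(\lambda Q)=\operatorname{ess\,inf}\lambda\kappa$. Hence $x_0$ is a strict minimum of order 2 exactly when each $v\in C$ has a multiplier $\lambda\in\Lambda$ with $\operatorname{ess\,inf}\lambda\kappa>0$ and, if $v\neq0$, $\lambda Q(v)>0$.

Harder [10] proved that a reflexive space carrying a quadratic Legendre form is isomorphic to a Hilbert space. With finitely many criteria, strict minimality alone has the same consequence.

**Proposition 5.4.** *Let $X$ be any Banach space, let $\dim Y<\infty$, and let $f$ satisfy (5.1). Then $x_0\in\operatorname{strl}(2,f,X)$ if and only if $X$ is isomorphic to a Hilbert space and statement* (b) *of Theorem 5.2 holds.*

**Proof.** Statements (a) and (b) are invariant under equivalent renorming. By Theorem 5.2, it is enough to show that (a) forces $X$ to be isomorphic to a Hilbert space. We may assume $\dim X=\infty$. The set $E$ defined by (4.1) is again nonempty and compact.

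Fix $0<c<\gamma(f,X)$, and put $p(y)=\inf_{w\in X}\Delta(y+Aw)$. This function is 1-Lipschitz. Evaluating $f$ along the curves $x_0+tu+t^2w/2$ gives
$$p(Q(u))\ge c\|u\|^2,\qquad u\in\operatorname{Ker}A.\tag{5.4}$$

Let $y=\sum_{l=1}^r\tau_ly_l$ be a convex combination of points of $E$ with $\tau_1>0$, and let $\varepsilon>0$. Choose a unit vector $b_1\in\operatorname{Ker}A$ with $\|Q(b_1)-y_1\|<\varepsilon$, and choose $x^*\in X^*$ with $\|x^*\|=x^*b_1=1$. For $l=2,\dots,r$, choose successively unit vectors
$$b_l\in\operatorname{Ker}A\cap\operatorname{Ker}x^*\cap\bigcap_{i<l}\operatorname{Ker}B(b_i,\cdot),\qquad\|Q(b_l)-y_l\|<\varepsilon.$$
This is possible because these subspaces belong to $\mathcal N$.

The vector $u=\sum\sqrt{\tau_l}\,b_l$ satisfies $\|u\|\ge x^*u=\sqrt{\tau_1}$ and $\|Q(u)-y\|<\varepsilon$. By (5.4), $p(y)\ge c\tau_1-\varepsilon$. Since $\varepsilon$ is arbitrary, $p(y)>0$.

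Thus $0$ does not belong to the compact convex hull of $E$. Consequently there are $\lambda\in Y^*$ and $\delta>0$ with $\lambda>\delta$ on $E$. By compactness, $\lambda>\delta$ on some $E_N$, so $\lambda Q(u)\ge\delta\|u\|^2$ on $N$. Hence $\lambda B$ is an inner product inducing an equivalent norm on $N$. As $N$ is closed and has finite codimension, $X$ is isomorphic to a Hilbert space. □

We now consider the feasible set
$$S=\{x\in X:g(x)\in-K,\ h(x)=0\},$$
where $g:X\to W$ and $h:X\to Z$ take values in Banach spaces and $K$ is a closed convex cone. For $x_0\in S$, put $K_0=\operatorname{cl}\operatorname{cone}(K+g(x_0))$. We use two qualification conditions:

- **(Q1)** The sets $K+g(x_0)$ and $K_0$ coincide near $0$.
- **(Q2)** There is $c>0$ such that $\operatorname{dist}(x,S)\le c\operatorname{dist}(g(x),-K)$ for all $x$ near $x_0$ with $h(x)=0$.

Condition (Q1) holds if $K$ is polyhedral or if $g(x_0)=0$.

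**Theorem 5.5.** *Let $X$ be a Hilbert space, and let $f,g,h$ be twice Fréchet differentiable at $x_0\in S$. Suppose that $\nabla h(x_0)$ is onto, and let $X_0$ be its kernel. Consider the following statements.*

(a) *$x_0\in\operatorname{strl}(2,f,S)$.*

(b) *For some $\alpha>0$ and all $x$ near $x_0$ with $h(x)=0$,*
$$\Delta(f(x)-f(x_0))+\operatorname{dist}(g(x)-g(x_0),-K_0)\ge\alpha\|x-x_0\|^2.$$

(c) *For every $v\in X_0$ with $\nabla f(x_0)v\in-D$ and $\nabla g(x_0)v\in-K_0$, there is $(\lambda,\mu,\nu)\in D^+\times K^+\times Z^*$ with $\mu g(x_0)=0$ such that $L=\lambda f+\mu g+\nu h$ has the following properties: $\nabla L(x_0)=0$, the Hessian $\nabla^2L(x_0)$ is a Legendre form on $X_0$, and $\nabla^2L(x_0)(v,v)>0$ if $v\ne0$.*

*Then* (c) ⇒ (b) ⇒ (a). *If $Y$ and $W$ are reflexive and have no subspace isomorphic to $\ell_2$, then* (b) ⇒ (c). *If (Q1) and (Q2) hold, then* (a) ⇒ (b).

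**Proof.** The derivatives of the data are continuous at $x_0$. Hence the data are strictly differentiable at $x_0$ and Lipschitz near it. Let $R:Z\to X_0^\perp$ be the inverse of the restriction of $\nabla h(x_0)$ to $X_0^\perp$.

By the implicit function theorem, $h^{-1}(0)$ is parametrized near $x_0$ by
$$\psi(u)=x_0+u+\rho(u),\qquad u\in X_0\text{ near }0,$$
where $\rho(u)\in X_0^\perp$ and $\rho(u)=o(\|u\|)$. Expanding $h(\psi(u))=0$ gives
$$\rho(u)=-\tfrac12R\nabla^2h(x_0)(u,u)+o(\|u\|^2).$$
Let $G=(f,g)$. Then $G\circ\psi$ satisfies (5.1) at $0\in X_0$, with
$$A=\nabla G(x_0)|_{X_0},\qquad B=\big(\nabla^2G(x_0)-\nabla G(x_0)R\nabla^2h(x_0)\big)\big|_{X_0\times X_0}.$$

Give $Y\times W$ the sum norm and the ordering cone $D\times K_0$. Statement (b) then says that $0$ is a strict local minimum of order 2 of $G\circ\psi$.

Since $g(x_0)\in-K$, we have $K_0^+=\{\mu\in K^+:\mu g(x_0)=0\}$. A functional $\xi=(\lambda,\mu)$ satisfies $\xi A=0$ if and only if $\nabla L(x_0)=0$ for some $\nu$. In that case $\nu=-\xi\nabla G(x_0)R$, and $\xi B=\nabla^2L(x_0)$ on $X_0\times X_0$. Thus (c) is statement (b) of Theorem 5.2 for $G\circ\psi$.

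That theorem gives (c) ⇒ (b). Under the stated assumptions on $Y$ and $W$ it also gives (b) ⇒ (c), because $Y\times W$ is reflexive and every operator from $X_0$ into it is strictly singular.

The second term in (b) vanishes on $S$, so (b) ⇒ (a).

Finally, assume (Q1) and (Q2). By (Q1), that second term equals $\operatorname{dist}(g(x),-K)$ for $x$ near $x_0$. If (b) fails, both terms are $o(t_k^2)$ along some sequence $x_k\to x_0$ with $x_k\neq x_0$ and $h(x_k)=0$. By (Q2) there are $x_k'\in S$ with $\|x_k'-x_k\|=o(t_k^2)$. Then $\|x_k'-x_0\|/t_k\to1$ and, since $f$ is Lipschitz, $\Delta(f(x_k'))-f(x_0))=o(t_k^2)$. Hence (a) fails. □

No condition is imposed on the Banach space $Z$, so $h$ may be a state equation. Equalities with a nonsurjective derivative can be included in $g$, with the cone $\{0\}$. In this way the implication (c) ⇒ (a) contains [15, Corollary 5.10] for Banach image spaces and closed convex cones. Statement (b) is a variant of the essential local minimality studied in [3,8].

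## 6. Sharpness of the assumptions

We now show that the class of image spaces in Theorem 5.2 cannot be enlarged. We use the following theorem of James [14]. If a Banach space is not reflexive, there are sequences $(y_j)$ in its closed unit ball and $(y_i^*)$ in the closed unit ball of its dual such that
$$y_i^*y_j=\tfrac12\quad(i\le j),\qquad y_i^*y_j=0\quad(i>j).\tag{6.1}$$

**Theorem 6.1.** *For a Banach space $Y$, the following are equivalent.*

(i) *$Y$ is reflexive and has no subspace isomorphic to $\ell_2$.*

(ii) *Statements* (a)–(d) *of Theorem 5.2 are equivalent for every Hilbert space $X$, every closed convex cone $D\subset Y$ and every $f:X\to Y$ satisfying (5.1).*

*If* (i) *fails, there are a closed convex pointed cone $D$ with nonempty interior and a continuous polynomial $f:\ell_2\to Y$ of degree two for which* (a) *holds at $x_0=0$, while* (b), (c) *and* (d) *all fail.*

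**Proof.** Theorem 5.2 gives (i) ⇒ (ii). Suppose that (i) fails. Take $\eta\in Y^*$ of norm one, and put
$$Y_0=\operatorname{Ker}\eta,\qquad D=\{y\in Y:\|y\|\le2\eta y\}.$$
The cone $D$ is closed, convex and pointed, and it has nonempty interior. For $y\in Y_0$ and $d\in D$,
$$\|y\|\le\|y+d\|+\|d\|\le\|y+d\|+2\eta(y+d)\le3\|y+d\|.$$
Thus $\Delta(y)\ge\|y\|/3$ on $Y_0$. Having codimension one, $Y_0$ also either contains a copy of $\ell_2$ or is not reflexive.

Write $x=(\xi_j)_{j\ge1}$ for the points of $\ell_2$. We shall construct $f=A+\frac12Q:\ell_2\to Y_0$ such that, for some $c>0$,
$$\|f(x)\|\ge c\|x\|^2\ \ \text{for all }x,\qquad Ae_k\to0,\qquad\lambda Q(e_k)\to0\ \ \text{whenever }\lambda\in Y^*,\ \lambda A=0.\tag{6.2}$$

This is enough. The first property gives (a). The second gives $0\in V(f,\ell_2)$, by taking $x_k=e_k/k$. If there were a Legendre support $(\lambda,F)$ with form $q$, then for every $u$ we would have
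$$t\lambda Au+\tfrac12t^2\lambda Q(u)\ge\tfrac12t^2q(u)+o(t^2)\qquad(t\to0^+).$$
It would follow that $\lambda A=0$ and $q\le\lambda Q$. Then $\limsup q(e_k)\le0$, contrary to Lemma 2.3. So (c) fails, and by Theorem 5.2 so do (b) and (d).

*Case 1: $Y_0$ contains a copy of $\ell_2$.* Let $T:\ell_2(\mathbb N^2)\to Y_0$ be an isomorphic embedding, and put
$$f(x)=T\big((\xi_i\xi_j)_{i,j}\big).$$
The array $(\xi_i\xi_j)$ has norm $\|x\|^2$. Moreover, $A=0$, and $Q(e_k)=2Te_{(k,k)}$ tends weakly to zero. Hence (6.2) holds.

*Case 2: $Y_0$ is not reflexive.* Take sequences in $Y_0$ and $Y_0^*$ as in (6.1). Put $a_j=100^{-j}$ and
$$f(x)=\sum_{j\ge1}a_j\xi_jy_j+\sum_{j\ge1}\xi_j^2y_{j+1}.$$
Both series converge absolutely, and $f$ is a continuous polynomial of degree two. We have $Ae_k=a_ky_k\to0$. If $\lambda A=0$, then $\lambda y_j=0$ for all $j$, so $\lambda Q=0$.

It remains to prove the lower bound. Let $t=\|x\|>0$. With the convention $\xi_0=0$, put
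$$\phi_i=2y_i^*f(x)=\sum_{j\ge i}a_j\xi_j+\sum_{j\ge i-1}\xi_j^2,\qquad i\ge1.$$
Suppose that $|\phi_i|\le t^2/2$ for all $i$. Since $\phi_i-\phi_{i+1}=a_i\xi_i+\xi_{i-1}^2$, we obtain $a_i|\xi_i|\le2t^2$.

Let $n\ge1$ be the first index with $a_n<10t$. Then
$$\sum_{1\le i<n}|\xi_i|\le2t^2\sum_{1\le i<n}\frac1{a_i}\le2t^2\cdot\frac{100}{99}\cdot\frac1{10t}<\frac t4.$$
Consequently $\sum_{j\ge n}\xi_j^2\ge15t^2/16$. On the other hand,
$$\sum_{j>n}a_j|\xi_j|\le\frac{t\,a_n}{99}<\frac{t^2}9.$$
Therefore $\phi_{n+1}\ge(15/16-1/9)t^2>t^2/2$, a contradiction. Thus some $|\phi_i|$ exceeds $t^2/2$, and $\|f(x)\|\ge\|x\|^2/4$. This proves (6.2). □

Finally, although Theorem 3.3 holds in every reflexive space $X$, the converse does not, even when $Y$ satisfies (i).

**Example 6.2.** Let $X=\ell_6$ and $Y=\ell_3$, let $D$ be the positive cone, and put $f(x)=(\xi_j^2)_j$. Then $\Delta(f(x))=\|x\|^2$, so $0\in\operatorname{strl}(2,f,X)$. However, $A=0$, $e_k\rightharpoonup0$, and $\lambda Q(e_k)\to0$ for every $\lambda\in Y^*$. As in the preceding proof, $0\in V(f,X)$ and no Legendre support exists.
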